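# Towards Approximation Ratios for One-shot Cardinality-Constrained Solvers: Three Phases of Gumbel-Sinkhorn on Max Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gumbel-Sinkhorn layer of Wang et al. (2023) selects $k$ out of $m$ items, and controls its constraint violation through a temperature $\tau$ and a noise level $\sigma$. That work leaves the approximation ratio open. For max covering, we determine the worst-case ratio at stationary points of the expected relaxed objective, up to powers of $\log k$. We assume converged Sinkhorn iterations, scores in $[0,1]^m$, a fixed ratio $\tau/\sigma$, and $0<\sigma\le c/\log m$, where $c$ depends on that ratio. There are three phases. The approximation ratio is inverse polylogarithmic for $\tau\ge4\sigma$, is $\widetilde\Theta(k^{1-4\sigma/\tau})$ for $2\sigma\le\tau<4\sigma$, and is $\Theta(1/k)$ for $\tau<2\sigma$. The bad examples are strict local maxima on instances with at most $k^2+k$ sets. In this setting, no fixed value of $\tau/\sigma$ gives a constant ratio, and lowering $\tau/\sigma$ from 4 to 2 turns a polylogarithmic loss into a nearly linear one.

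## 1 Introduction

One-shot neural solvers predict a score for each item, pass the scores through a differentiable layer, and improve an estimated objective by gradient steps. For cardinality constraints, Wang et al. (2023) propose a Sinkhorn layer (CardNN-S) and a version with Gumbel noise (CardNN-GS). Their bound on the constraint violation is proportional to $\tau$ at fixed $\sigma$. They argue that smaller violation gives better optimization, and they list approximation ratios as an unexplored question.

Gradient methods seek stationary points, so we ask how good those points must be. For the multilinear extension, the answer is $1/2$ of the optimum (Hassani et al., 2017). One might hope for more from CardNN, because its max covering estimator is concave in the output of the layer. Without noise, stationary points are indeed nearly optimal at small temperature. With noise, the answer depends on
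$$\beta=2\sigma/\tau .$$

Table 1: Ratio of the expected relaxed objective to the optimum, for scores in $[0,1]^m$. For $\sigma>0$, we fix $\beta$, assume $\sigma\le c/\log m$, and omit constants depending on $\beta$.

| regime | every stationary point achieves | some strict local maximum achieves at most |
|---|---|---|
| $\sigma=0$ | $1-2m^2e^{-1/\tau}$ | n/a |
| $\tau\ge4\sigma>0$ | $(\log k)^{-C}$ | $(\log k)^{-\beta}$ |
| $2\sigma<\tau<4\sigma$ | $k^{1-2\beta}(\log k)^{-C}$ | $k^{1-2\beta}$ |
| $\tau=2\sigma$ | $1/k$ | $(\log k)/k$ |
| $\tau<2\sigma$ | $1/k$ | $1/k$ |

Under the assumptions of Table 1, **we make three contributions**:

- **A Guarantee for All Stationary Points.** The ratio is independent of the numbers of sets and objects. Pipage rounding turns it into a guarantee for feasible solutions.
- **Matching Local Maxima.** One family of instances matches the exponent for every $\beta$, and rules out a constant ratio for every fixed $\beta>0$.
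- **A Limit on Tightening the Constraint.** Below $\tau=2\sigma$, the worst-case ratio has the same order as that of choosing only the best single set. The main max covering experiments of Wang et al. use $\tau\le\sigma/3$.

## 2 Stationary Points of Cardinality-Constrained Networks

There are $m$ sets, a budget $2\le k<m$, and objects $e$ with weights $w_e\ge0$. Let $\mathrm{OPT}>0$ be the largest weight covered by $k$ sets. The estimator of Wang et al. is
$$L(\mathbf x)=\sum_e w_e\min\{1,x(e)\},\qquad x(e)=\sum_{i\text{ covers }e}x_i .$$

Their Algorithm 1 adds independent Gumbel noise $\sigma G_i$ to the scores $s_i$ and rescales the rows and columns of a $2\times m$ matrix. Dividing the two entries of a column shows that the converged selection vector satisfies
$$\frac{x_i}{1-x_i}=\exp\frac{2(s_i+\sigma G_i-\theta)}{\tau},\qquad\sum_ix_i=k,\tag{1}$$
where the second equation determines $\theta$. The self-supervised objective is $J(\mathbf s)=\mathbb E\,L(\mathbf x)$.

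**Definition 2.1** (Stationary Point). A point $\mathbf s\in[0,1]^m$ is stationary if $\partial_iJ>0$ only when $s_i=1$, and $\partial_iJ<0$ only when $s_i=0$. For $\sigma=0$, any supergradient of $L$ may be used in the chain rule.

*Remark* 2.2 (Feasible Solutions). Pipage rounding converts any $\mathbf x\in[0,1]^m$ with sum $k$, in polynomial time, into $k$ sets covering weight at least $(1-1/e)L(\mathbf x)$ (Ageev & Sviridenko, 2004). It therefore gives expected value at least $(1-1/e)J$.

Throughout, $c$ and $C$ are positive constants that depend only on $\beta$ and may change between occurrences.

### 2.1 CardNN-S: The Noiseless Baseline

The noiseless case is an elementary consequence of concavity (see Appendix C.1).

**Proposition 2.3.** *If $\sigma=0$, every stationary point has $J\ge(1-2m^2e^{-1/\tau})\mathrm{OPT}$.*

### 2.2 CardNN-GS: A Guarantee under Gumbel Noise

Define
$$\gamma=\min\{1,\max\{0,2\beta-1\}\}.$$

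**Proposition 2.4.** *Fix $\beta>0$, and let $0<\sigma\le c/\log m$ and $\tau=2\sigma/\beta$. Every stationary point has $J\ge c\,\mathrm{OPT}/k$. If $\beta<1$, it also has*
$$J\ge\frac{c\,\mathrm{OPT}}{k^\gamma(\log k)^{3+\beta/(1-\beta)}}.$$

*Proof sketch:* The gradient compares each set's marginal value with a common random price. At a stationary point, this price is always $O(J)$, and for $\beta<1$ its mean is $\widetilde O(J/k)$. A low-scoring set, however, weights the price by the heavy-tailed variable $e^{\beta G_i}$. We truncate the sum of these weights over an optimal solution at level $k^{1+\gamma}$. Both resulting terms are $\widetilde O(k^\gamma J)$. See Appendix C.2. □

## 3 Max Covering Instances with Bad Local Maxima

**Construction.** The instance has four groups of sets. A private object is one covered by a single set.

| group | number of sets | each set covers |
|---|---|---|
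| anchor $0$ | $1$ | a shared object of weight $W$, and a private object of weight $\varepsilon'$ |
| spares $P$ | $n-k$ | the same shared object |
| fillers $H$ | $k-1$ | a private object of weight $\varepsilon$ |
| good sets $O$ | $k$ | a private object of weight $1$ |

Here $0\le\varepsilon'\le\varepsilon<1$. We have $\mathrm{OPT}\ge k$, while the anchor and fillers together cover at most $W+\varepsilon k$.

**Proposition 3.1.** *Fix $\beta>0$ and let $k$ be sufficiently large. There is an instance with $m\le k^2+k$ such that, for every $0<\sigma\le c/\log k$ and $\tau=2\sigma/\beta$, the objective has a strict local maximum on $[0,1]^m$ with*
$$\frac J{\mathrm{OPT}}\le C\cdot\begin{cases}(\log k)^{-\beta},&\beta\le1/2,\\ k^{1-2\beta},&1/2<\beta<1,\\ (\log k)/k,&\beta=1,\\ 1/k,&\beta>1.\end{cases}$$
*At that point, the solution given by the $k$ largest coordinates of $\mathbf x$ obeys the same bound with probability at least $1-e^{-1/(2\sigma)}$.*

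*Proof sketch:* Give the fillers score 1, give $O\cup P$ score 0, and optimize the anchor's score. When a good set receives unusually large noise, it displaces enough mass to leave the shared object partly uncovered. For $1/2<\beta<1$, we give this event probability about $k^{-2}$. It then carries a fraction $k^{2\beta-2}$ of that set's gradient weight, so $W\asymp k^{2-2\beta}$ makes the set's derivative negative. The fillers encounter such an event with probability about $1/k$, so $\varepsilon\asymp W/k$ keeps them selected. See Appendix C.3. □

**Corollary 3.2.** *Fix $\beta>0$. The infimum of $J/\mathrm{OPT}$ over instances with budget $k$, noise levels $0<\sigma\le c/\log m$, and stationary points is $k^{-\gamma+o(1)}$. It tends to zero for every $\beta$, and is $\Theta(1/k)$ for $\beta>1$. The same holds for the infimum over strict local maxima.*

## 4 Conclusions

For fixed $\tau/\sigma$ and $\sigma\le c/\log m$, the worst-case quality of stationary points on max covering has two transitions, at $\tau=4\sigma$ and $\tau=2\sigma$. Between them, the exponent of the loss is exactly $4\sigma/\tau-1$. A smaller bound on constraint violation can thus come with a polynomially worse optimization guarantee.

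## A Related Work

**Differentiable Cardinality Constraints.** Xie et al. (2020) formulate soft top-$k$ selection as optimal transport. Wang et al. (2023) add Gumbel noise and bound the distance to a feasible solution. Paulus et al. (2020) study perturbed convex relaxations more generally. Later solvers use derandomization (Bu et al., 2024) or decompositions into feasible sets (Karalias et al., 2025; Rafiey et al., 2026). Violation and rounding bounds compare a fractional output with a discrete one. Our results compare the objective at a stationary point with the optimum.

**Stationary Points in Submodular Maximization.** The closest earlier result is the tight $1/2$ guarantee of Hassani et al. (2017) for monotone continuous DR-submodular functions. Zhang et al. (2026) obtain the same tight constant for the Multinoulli extension of a monotone submodular function. Karimi et al. (2017) reach $1-1/e$ for coverage by optimizing a concave relaxation directly and rounding. These results do not apply to $J$ as a function of the scores. We know of no earlier approximation ratio for stationary points of the Gumbel-Sinkhorn objective.

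## B Limitations

1) The results are asymptotic and worst-case. They assume exact expectations, converged Sinkhorn iterations and small $\sigma$, and do not contradict the experiments of Wang et al.

2) The local maxima are relative to the score box, although the same instance works for all sufficiently small $\sigma$. We do not show that a trained encoder reaches them, and we do not analyze updates that leave the box.

3) The positive guarantee yields feasible solutions through pipage rounding. We do not claim it for top-$k$ decoding. The exact logarithmic factors for $\beta\le1$ remain open.

## C Proof of Theorems

We first fix notation. For a vector $\mathbf v$, write $v(I)=\sum_{i\in I}v_i$. Let $F$ be the largest weight covered by one set, so that $F\le\mathrm{OPT}\le kF$. Put
$$d_i=x_i(1-x_i),\qquad g_i=\sum_{e\text{ covered by }i}w_e\mathbf 1\{x(e)<1\},\qquad\lambda=\frac{\sum_id_ig_i}{d([m])}.$$
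Then $0\le g_i,\lambda\le F$ and $\sum_ix_ig_i\le L$. We call $\lambda$ the price.

When $\sigma>0$, we measure scores and $\theta$ in units of $\sigma$. The box becomes $[0,B]^m$ with $B=1/\sigma$. Write $z_i=s_i+G_i$, and define
$$E_i=e^{-G_i},\qquad\xi_i=E_i^{-\beta},\qquad T_i=e^{-z_i},\qquad t=e^{-\theta}.$$
The $E_i$ are independent standard exponentials, so $\mathbb P(\xi_i>u)\le u^{-1/\beta}$. The clock $T_i$ is exponential with rate $e^{s_i}$, and Eq. (1) reads $x_i/(1-x_i)=(t/T_i)^\beta$.

Differentiating Eq. (1) gives $\partial\theta/\partial z_j=d_j/d([m])$. For $j\ne i$, it also gives
$$-\frac{\partial x_i}{\partial z_j}=\phi_{ij}:=\frac{\beta d_id_j}{d([m])},\qquad\frac{\partial x_i}{\partial z_i}=\phi_i:=\sum_{j\ne i}\phi_{ij}.$$
The function $L$ is Lipschitz in $\mathbf z$, and almost everywhere
$$\frac{\partial L}{\partial z_i}=\sum_{j\ne i}\phi_{ij}(g_i-g_j)=\beta d_i(g_i-\lambda).\tag{2}$$
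The expectation of Eq. (2) is $\partial_iJ$. In particular, $\sum_i\partial_iJ=0$.

### C.1 Proof of Proposition 2.3

*Proof.* Here let $\mathbf g\in[0,F]^m$ be the supergradient in Definition 2.1, and put $v_i=d_i(g_i-\lambda)$. If $v_i>0$, then $s_i=1$ and $x_i\ge1/m$. If $v_i<0$, then $s_i=0$ and $1-x_i\ge1/m$. For the indicator $\mathbf x^*$ of an optimal solution, concavity gives
$$\mathrm{OPT}-L\le\sum_i(g_i-\lambda)(x_i^*-x_i)\le m\|\mathbf v\|_1.$$
If $\theta\ge1/2$, every index with $v_i<0$ has $d_i\le e^{-1/\tau}$. Otherwise, every index with $v_i>0$ does. Since $\sum_iv_i=0$, we get $\|\mathbf v\|_1\le2mFe^{-1/\tau}$. □

### C.2 Proof of Proposition 2.4

We use the following published fact. If $h$ is 1-Lipschitz in the Euclidean norm, then
$$\mathbb P(|h(\mathbf G)-\mathbb Eh(\mathbf G)|>u)\le Ce^{-cu}\tag{3}$$
with absolute constants. Indeed, the Gumbel law is log-concave and so satisfies a Poincaré inequality (Bobkov, 1999). That inequality tensorizes and implies Eq. (3) (Gromov & Milman, 1983).

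**Lemma C.1.** *For each fixed $p\ge1$, we have $\|L\|_p\le C_p(J+F)$. At a stationary point, $\|\nabla J\|_1\le CmFe^{-cB}$.*

*Proof.* By Eq. (2), the partial derivatives of $L$ are at most $\beta F$ in absolute value, and their absolute values sum to at most $2\beta L$. Hence $\sqrt L$ is $C\sqrt F$-Lipschitz. The first claim follows from Eq. (3) and $\mathbb E\sqrt L\le\sqrt J$.

The threshold $\theta$ is 1-Lipschitz. Suppose $\mathbb E\theta\ge B/2$. If $s_i=0$, then
$$\mathbb Ed_i\le e^{-\beta B/4}+\mathbb P(G_i>B/8)+\mathbb P(\theta<3B/8)\le Ce^{-cB}.$$
This bounds all negative partial derivatives of $J$. If $\mathbb E\theta<B/2$, the same argument applied to $1-x_i$ at $s_i=B$ bounds all positive ones. Finally, the partial derivatives sum to zero. □

Thus, by taking $B\ge C\log m$, we can make $m\|\nabla J\|_1/F$ smaller than any prescribed constant.

**Lemma C.2.** *If $B\ge C\log m$, every stationary point has $J\ge cF$.*

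*Proof.* Let set $i$ cover weight $F$, and suppose that $J/F$ is small. We show that $\partial_iJ$ is too large for Lemma C.1.

An integer-valued variable whose mean has fractional part $u$ has variance at least $u(1-u)$. Applying this to a sum of independent Bernoulli variables with means $x_j$ gives
$$d(I)\ge u(1-u)\quad\text{whenever }u=x([m]\setminus I)\le1.\tag{4}$$
In particular, $\beta d_i/2\le\phi_i\le\beta d_i$.

**Conditioning on the other clocks.** Fix $\mathcal T=(T_j)_{j\ne i}$. Let $\zeta(y)$ be the value of $E_i$ at which $x_i=y$. This is a decreasing function on $(0,1)$. Changing variables gives
$$h:=\mathbb E[x_i\mid\mathcal T]=\int_0^1(1-e^{-\zeta(y)})\,dy,\qquad\mathbb E[\phi_i\mathbf 1\{x_i\in I\}\mid\mathcal T]=\int_I\zeta(y)e^{-\zeta(y)}dy$$
for every interval $I$. Since $\zeta e^{-\zeta}\le1-e^{-\zeta}$,
$$\mathbb E[\phi_i\mid\mathcal T]\le h,\qquad\mathbb E[\phi_i\mathbf 1\{x_i>1-\eta\}\mid\mathcal T]\le\eta h.\tag{5}$$

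If $h\le1/8$, Markov's inequality gives $\zeta(1/4)\le1$. Also, $\phi_i\le\beta d_i$ implies $\zeta(1/8)\ge2^{1/\beta}\zeta(1/4)$. So the conditional probability of $1/8<x_i\le1/4$ is at least a constant times that of $x_i>1/4$. The range $x_i\le1/4$ therefore contributes at least $ch$ to $h$, and $\phi_i\ge3\beta x_i/8$ on that range. For some $c_1\in(0,1)$ and every value of $h$, we obtain
$$\mathbb E[\phi_i\mathbf 1\{x_i\le1/4\}\mid\mathcal T]\ge c_1(h-8h^2).\tag{6}$$

The next step is an argument from reliability theory (cf. Birnbaum et al., 1966). The function $h$ is increasing in each clock, and $h(j\mathcal T)\le jh(\mathcal T)$ for integers $j\ge1$. The coordinatewise minimum of $j$ independent copies of $\mathcal T$ has the law of $\mathcal T/j$. Hence $\mathbb P(h>ju)\le\mathbb P(h>u)^j$. Taking $u=2\mathbb Eh$ gives $\|h\|_2\le C\,\mathbb Eh$. Moreover, $\mathbb Eh\le J/F$, because $L\ge Fx_i$.

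**Bounding the derivative.** Let $L_0=\lim_{z_i\to-\infty}L$, a function of $\mathcal T$. As $z_i$ rises from $-\infty$, the other coordinates of $\mathbf x$ decrease, by $x_i$ in total. Therefore
$$\sum_{j\ne i}x_jg_j\le L(\mathbf x-x_i\mathbf e_i)\le L_0\le L+Fx_i.$$
This gives $\mathbb EL_0\le2J$ and, by Lemma C.1, $\|L_0\|_3\le CF$. Cauchy–Schwarz then gives $\|L_0\|_2\le CF(J/F)^{1/4}$.

Write $\partial L/\partial z_i=\phi_i(g_i-\lambda')$, where $\lambda'\le F$ is the $d$-weighted mean of $g_j$ over $j\ne i$. If $x_i\le1-\eta$, every object of $i$ with $x(e)\ge1$ receives mass at least $\eta$ from other sets. Thus $g_i\ge F-L_0/\eta$.

Now let $x_i\le1/4$. Split the other indices into $I=\{j\ne i:x_j\le1/2\}$ and the remainder $I'$.

- If $x(I)\ge1/4$, then $d(I)\ge1/8$, so $\lambda'\le8L_0$.
- Otherwise, Eq. (4) gives $d(I')\ge d(I)/2$. Since $g_j\le2L_0$ on $I'$, we have $\lambda'\le2F/3+2L_0$.

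For $\eta<3/4$, these cases combine to
$$g_i-\lambda'\ge\tfrac F3\mathbf 1\{x_i\le1/4\}-F\mathbf 1\{x_i>1-\eta\}-(8+1/\eta)L_0.$$
Take $\eta=c_1/12$. Eqs. (5) and (6), with the moment bounds above, yield
$$\partial_iJ\ge F\,\mathbb Ex_i\left(\frac{c_1}4-C(J/F)^{1/4}\right).$$
For small enough $J/F$, this is at least $c_1F\,\mathbb Ex_i/8$. Stationarity forces $s_i=B$, so $\mathbb Ex_i\ge k/m$. This contradicts Lemma C.1. □

*Proof of Proposition 2.4.* Lemma C.2 proves the first claim. Now let $\beta<1$. We may use $F\le CJ$ and $m\|\nabla J\|_1\le\beta F$.

**Step 1: comparison with the noiseless output.** Let $\mathbf y$ be the output with $\mathbf G=0$. The odds of $x_i$ are $R_i=V\xi_i$ times the odds of $y_i$, for a common random factor $V$. Hence $x_i/y_i$ lies between $1$ and $R_i$, and $(1-x_i)/(1-y_i)$ lies between $1$ and $1/R_i$. Also,
$$x_i-y_i=\frac{y_i(1-y_i)(R_i-1)}{1+y_i(R_i-1)}\le y_i(1-y_i)(R_i-1).$$
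Symmetrically, $y_i-x_i\le y_i(1-y_i)(1/R_i-1)$. Let $\pi$ be the probability vector proportional to $y_i(1-y_i)$. Summing the two inequalities over $i$ gives
$$1/V\le\sum_i\pi_i\xi_i,\qquad V\le\sum_i\pi_iE_i^\beta.$$
Fix $p\in(1,1/\beta)$ with conjugate exponent $p'$. By convexity, $\|1/V\|_p\le C$ and $\mathbb Ee^{V/2}\le C$. Choose $\ell=C\log k\ge1$ so that
$$\mathbb P(V>\ell),\quad\|V\mathbf 1\{V>\ell\}\|_{p'},\quad\|(E_i-\ell)^+\|_{p'}\quad\text{are all at most }1/k.$$

Let $S^*$ be an optimal solution and put $Q=\sum_id_i/(1-y_i)$. If $\partial_iJ<0$, then $1-y_i\ge1/m$. If $\partial_iJ>0$, then $y_i\ge1/m$. Summing $\partial_iJ/(1-y_i)$ over all $i$, and $\partial_iJ/y_i$ over $S^*$, gives
$$\mathbb E[\lambda Q]\le\mathbb E\sum_i\frac{g_id_i}{1-y_i}+F,\tag{7}$$
$$\mathbb E\sum_{i\in S^*}\frac{g_id_i}{y_i}\le\mathbb E\Big[\lambda\sum_{i\in S^*}\frac{d_i}{y_i}\Big]+F.\tag{8}$$

**Step 2: the mean price is small.** The sum on the right of Eq. (7) is at most $(1+1/V)(\ell L+FM)$, where $M=\sum_ix_i(E_i-\ell)^+$. Jensen's inequality and the fact that $x_i$ decreases in $E_i$ give
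$$\mathbb EM^{p'}\le k^{p'-1}\sum_i\mathbb Ex_i\;\mathbb E\big[((E_i-\ell)^+)^{p'}\big]\le1.$$
By Hölder's inequality and Lemma C.1, $\mathbb E[\lambda Q]\le C\ell J$.

Put $K=(8\ell)^{\beta/(1-\beta)}$. Call $i$ exceptional if $\xi_i>\max\{K,(1-y_i)/(\ell y_i)\}$. These events are independent, with probabilities at most
$$K^{1-1/\beta}\min\{1,\ell y_i/(1-y_i)\}\le2\ell K^{1-1/\beta}y_i=y_i/4.$$
By Chebyshev's inequality, with probability at least $1-5/k$ we have $V\le\ell$ and at most $k/2$ exceptional indices. On this event, the other indices carry mass at least $k/2$. Each of them has $x_i\le1/2$ or $R_i\le\ell K$, so $Q\ge k/(4\ell K)$. Using $\lambda\le F$ off this event, we obtain
$$\mathbb E\lambda\le C\ell^2KJ/k.\tag{9}$$

**Step 3: comparison with the optimum.** Assign each object covered by $S^*$ to one set $i\in S^*$ covering it. For that pair,
$$1\le\min\{1,x(e)\}+(1-x_i)\mathbf 1\{x(e)<1\}.$$
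Markov's inequality for $1/V$ and $1/\xi_i$ gives $\mathbb P(R_i\ge c)\ge1/2$ for some $c\le1$. On that event, $1-x_i\le d_i/(cy_i)$. Multiply the display by $w_e\mathbf 1\{R_i\ge c\}$, sum over objects, and apply Eq. (8). With $\Xi=\sum_{i\in S^*}\xi_i$, this gives
$$\mathrm{OPT}\le C\big(J+k\,\mathbb E\lambda+\mathbb E[\lambda V\Xi]\big).\tag{10}$$
Since $\|\Xi\|_p\le Ck$, the event $V>\ell$ contributes at most $CF$ to the last term. So for any $u>0$,
$$\mathbb E[\lambda V\Xi]\le\ell u\,\mathbb E\lambda+\ell F\,\mathbb E(\Xi-u)^++CF.\tag{11}$$

Take $u=Ck^{1+\gamma}\ge2k\,\mathbb E\xi_1$ and put $\Xi'=\sum_{i\in S^*}\min\{\xi_i,u\}$. Since $\mathbb E\Xi'\le u/2$, we have $(\Xi'-u)^+\le(\Xi'-\mathbb E\Xi')^2/(2u)$. Therefore
$$\mathbb E(\Xi-u)^+\le k\,\mathbb E(\xi_1-u)^++\frac{k\,\mathbb E\min\{\xi_1,u\}^2}{2u}\le Cku^{\max\{1-1/\beta,\,-1\}}\log u\le Ck^\gamma\log k.$$
Eqs. (9)–(11) now give $\mathrm{OPT}\le Ck^\gamma\ell^3KJ$. □

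### C.3 Proof of Proposition 3.1

Set the scores to $B$ on $H$ and to $0$ on $O\cup P$. Call $\{0\}\cup H$ the top and $O\cup P$ the bottom. Multiply all clocks and $t$ by $e^{s_0}$, which leaves $\mathbf x$ unchanged. For top indices put $A_i=T_i^\beta$. Then
$$A_0=E_0^\beta,\qquad A_H:=\sum_{i\in H}A_i=r\bar A,\qquad\bar A=\frac{\sum_{i\in H}E_i^\beta}{(k-1)\Gamma(1+\beta)},$$
where $r=(k-1)\Gamma(1+\beta)e^{-\beta(B-s_0)}$ increases with $s_0$. Also put
$$A=A_0+A_H,\quad\Xi=\sum_{i\in O\cup P}\xi_i,\quad\Xi_O=\sum_{i\in O}\xi_i,\quad\alpha=e^{-\beta s_0},\quad Y=\alpha\Xi.$$
We keep $r$ in a fixed compact subinterval of $(0,\infty)$. For large $k$ and $B\ge C\log k$, this ensures $0<s_0<B$, and lets us assume that $\alpha$ is below any fixed negative power of $k$.

**Masses and shares.** Let $\mu_i=1-x_i$ on the top and $\mu_i=x_i$ on the bottom. Both groups have the same total $Z$. With $\chi(u)=u/(1+u)$, we have $\mu_i=\chi(t^{-\beta}A_i)$ on the top and $\mu_i=\chi(t^\beta\alpha\xi_i)$ on the bottom. Thus
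$$Z\le\min\{t^{-\beta}A,\;t^\beta Y\}\le\sqrt{AY}.$$
Define the share $\rho_i$ to be $A_i/A$ on the top and $\xi_i/\Xi$ on the bottom. If $\sqrt{AY}\le\eta\le1/2$, then $\chi(u)=u(1-\chi(u))$ gives
$$Z\ge(1-\eta)\sqrt{AY},\qquad(1-\eta)\rho_i\le\mu_i/Z\le\rho_i/(1-\eta).\tag{12}$$
For disjoint $I,I'$, put $\phi(I,I')=\beta d(I)d(I')/d([m])$. We always have $\phi(I,I')\le\beta\min\{\mu(I),\mu(I')\}$. Since $d([m])\le2Z$, Eq. (12) gives
$$\phi(I,I')\ge c\sqrt{AY}\,\rho(I)\rho(I')\quad\text{if }AY\le1/4.\tag{13}$$

**Derivatives.** The shared object is unsaturated exactly on the event
$$U=\{\mu(P)<\mu_0\}=\{\mu(O)>\mu(H)\}.$$
Write $\Phi_{I,I'}=\mathbb E\phi(I,I')$, $\Phi^U_{I,I'}=\mathbb E[\phi(I,I')\mathbf 1_U]$, and $\partial_IJ=\sum_{i\in I}\partial_iJ$. Eq. (2) and exchangeability of the bottom clocks give
$$\begin{aligned}
\partial_0J&=\varepsilon'\Phi_{0,P}-(\varepsilon-\varepsilon')\Phi_{0,H}-(1-\varepsilon')\Phi_{0,O}+W\Phi^U_{0,H\cup O},\\
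\partial_PJ&\le-\varepsilon'\Phi_{0,P}-\varepsilon\Phi_{P,H}+W\Phi^U_{P,H\cup O},\\
\partial_OJ&\le\beta(k/n)\mathbb EZ-W\Phi^U_{0,O}.
\end{aligned}\tag{14}$$
Likewise, $\Phi_{0,O}\le\beta(k/n)\mathbb EZ$.

**Lemma C.3.** *Let $r_-<r_+$. Suppose that $\partial_0J>0$ at $r_-$, that $\partial_0J<0$ at $r_+$, and that $\partial_PJ,\partial_OJ<0$ at every zero of $\partial_0J$ between them. Then some $r\in(r_-,r_+)$ gives a strict local maximum on the box.*

*Proof.* The function $J$ is real-analytic, being the integral of a bounded function of the clocks against their exponential densities. Its maximum on the segment is interior. Since $J$ is nonconstant there, a maximizer is isolated.

At this point, $\partial_HJ=-\partial_PJ-\partial_OJ>0$. By symmetry, each individual derivative has the sign of its group, and these signs persist nearby. From any nearby point, moving the coordinates other than $s_0$ back to their boundary values increases $J$ and returns to the segment. □

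In both cases below, $\mathbb EZ\le1$, so $J\le W+\varepsilon k+1$. Top-$k$ decoding returns $\{0\}\cup H$ unless a bottom clock precedes a top clock. This has probability at most $kne^{-s_0}\le e^{-B/2}$. It remains to verify Lemma C.3 with $W+\varepsilon k$ of the required order.

#### Case 1: $\beta>1/2$

Let $n=\lceil k^{2\min\{\beta,1\}}\rceil$. If $u\ge1$ and $j\,\mathbb E\min\{\xi_1,u\}\le u/2$, then truncation at $u$ and Chebyshev's inequality give
$$\mathbb P(\xi_1+\dots+\xi_j>u)\le ju^{-1/\beta}+\frac{4j\,\mathbb E\min\{\xi_1,u\}^2}{u^2}\le Cju^{-1/\beta}.\tag{15}$$
Let $\nu$ be $Cn$, $Cn\log n$ or $Cn^\beta$ according as $\beta<1$, $\beta=1$ or $\beta>1$. Choose the constant so that $n\,\mathbb E\min\{\xi_1,\nu\}\le\nu/4$. Then $\mathbb P(\Xi>\nu)\le1/4$, and Eq. (15) applies to $\Xi$ for $u\ge\nu$. Define
$$\Lambda=\mathbb E\min\{\sqrt Y,1\},\qquad\kappa=n\nu^{-1/\beta}.$$
In the three ranges, $\kappa$ has order $k^{2\beta-2}$, $1/\log k$ and $1$, respectively.

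**Lemma C.4.** *We have*
$$\mathbb E[Z\mid\text{top clocks}]\le C(1+A)\Lambda,\tag{16}$$
$$\mathbb E[\sqrt Y;\,Y\le\tfrac1{128}]\ge c\Lambda,\qquad\mathbb E\big[\sqrt Y;\,Y\le\tfrac1{128},\ \max_{i\in O\cup P}\xi_i\ge\Xi/2\big]\ge c\kappa\Lambda.\tag{17}$$
*If $\beta<1$, then also $\Lambda\ge c\sqrt{\alpha n}$.*

*Proof.* Put $Y'=\sum_{i\in O\cup P}\min\{1,\alpha\xi_i\}$. We have $Z\le A$ if $t\ge1$, and $Z\le Y'$ otherwise. Together with $Z\le\sqrt{AY}$, this gives
$$Z\le(1+A)\min\{\sqrt Y,1\}+Y'.$$
Since $\alpha$ is small, $\mathbb EY'\le1$. Independence gives $\Lambda\ge\mathbb E\min\{Y',1\}\ge1-e^{-\mathbb EY'}\ge\mathbb EY'/2$. This proves Eq. (16).

Let $\mathcal I=n\sqrt\alpha\int_\nu^{1/\alpha}u^{-1/2-1/\beta}du$. Integrating Eq. (15) gives $\Lambda\le\sqrt{\alpha\nu}+C\mathcal I$. The range $[\nu,2\nu]$ gives $\mathcal I\ge c\kappa\sqrt{\alpha\nu}$. Hence $\mathcal I\ge c\kappa\Lambda$.

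For bottom indices $i$, the events $\{\nu<\xi_i\le1/(256\alpha),\ \Xi-\xi_i\le\nu\}$ are disjoint. The density of $\xi_i$ at $u\ge1$ is at least $cu^{-1-1/\beta}$. These events therefore contribute at least $c\mathcal I$ to both expectations in Eq. (17). This proves the second inequality, and the first when $\beta>1$.

For $\beta\le1$, the sum $\sum_{i\in O\cup P}\min\{\xi_i,n\}$ has mean at least $c\nu$ and variance at most $Cn^{3-1/\beta}=o(\nu^2)$. So $\mathbb P(c\nu\le\Xi\le\nu)\ge1/2$, and the first expectation is also at least $c\sqrt{\alpha\nu}$. The remaining claims follow. □

**Estimates for $0<r\le1$.** Restrict to $\bar A\in[1/2,2]$ and $A_0\in[20,30]$. This event has probability at least $c$, and on it $Y\le1/128$ implies $AY\le1/4$.

Given the unordered bottom clocks, the expected share of $P$ is at least $1/2$, and the largest $\xi_i$ belongs to $O$ with probability $k/n$. If it does and its share is at least $1/2$, then Eq. (12) gives $\mu(O)\ge Z/4>\mu(H)$. Eqs. (13), (16) and (17) thus give constants independent of $r$ such that
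$$\mathbb EZ\le C_2\Lambda,\quad\Phi_{0,P}\ge c_2\Lambda,\quad\Phi_{0,H}\ge c_2r\Lambda,\quad\Phi^U_{0,O}\ge c_2(k/n)\kappa\Lambda.\tag{18}$$

Next, $d_0=\mu_0^2t^\beta/A_0$ and $d(H)\le t^{-\beta}A_H$. Since $\phi(0,H)\le\beta\sqrt{d_0d(H)}$, we get
$$\phi(0,H)\le\beta Z\min\{1,\sqrt{A_H/A_0}\}.$$
By Eq. (16) and $\mathbb E\bar A^2\le C$,
$$\Phi_{0,H}\le C\Lambda\,\mathbb E\big[(1+A_0)\min\{1,\sqrt{r/A_0}\}\big].$$
The last expectation does not depend on $k$, and tends to zero with $r$. Fix $\vartheta\in(0,1/2]$ with $\vartheta\beta C_2\le c_2/4$. Then fix $r_0\in(0,1)$ such that $\Phi_{0,H}\le\vartheta c_2\Lambda/2$ at $r_0$.

**Lemma C.5.** *For $r\in[r_0,1]$, we have $\mathbb E[Z\mathbf 1_U]\le C\Lambda/k$.*

*Proof.* Put $\delta=A_H/(4A)$. Concavity and subadditivity of $\chi$ give $\mu_0\le\max\{1,A_0/A_H\}\mu(H)$. Hence $\mu(H)\ge2\delta Z$.

Every fixed moment of $A$ and of $1/\delta$ is bounded for large $k$. For the latter, the arithmetic-geometric mean inequality gives $\mathbb E\bar A^{-p}\le C_p\,\Gamma(1-\frac{p\beta}{k-1})^{k-1}=O(1)$.

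If $\beta\ge1$, condition on the top clocks and the unordered bottom clocks. Markov's inequality bounds the conditional probability of $U$ by $k/(2n\delta)=1/(2k\delta)$. Now apply Eq. (16).

Let $\beta<1$. The event $AY>1/4$ contributes at most $2\mathbb E[AY]\le C\alpha n\le\Lambda/k$. Off this event, $U$ implies $\Xi_O\ge\delta\Xi$ by Eq. (12). Since $Z\le\sqrt{\alpha A\Xi}$ and the top clocks are independent of the bottom clocks, it suffices to show, for fixed $\delta\le1$, that
$$\mathbb E[\sqrt\Xi;\,\Xi_O\ge\delta\Xi]\le C\delta^{-1/(2\beta-1)}\sqrt n/k.$$
If $\delta n<4k\,\mathbb E\xi_1$, then $\delta^{-1/(2\beta-1)}\ge ck$, and $\mathbb E\sqrt\Xi\le C\sqrt n$ suffices.

Otherwise, note that $\mathbb P(\Xi<n/2)\le e^{-cn}$, because $\mathbb P(\xi_i\ge1)>1/2$. By Eq. (15), the remaining contribution is at most
$$\delta^{-1/2}\,\mathbb E[\sqrt{\Xi_O};\,\Xi_O\ge\delta n/2]\le C\delta^{-1/\beta}kn^{1/2-1/\beta}\le C\delta^{-1/\beta}\sqrt n/k.$$
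Finally, $1/\beta\le1/(2\beta-1)$. □

**Choice of weights.** Set $W=2\beta C_2/(c_2\kappa)$, $\varepsilon=KW/k$ and $\varepsilon'=\vartheta\varepsilon$, where $K$ is a large constant. Then $k/n\le CW/k$, and $\varepsilon<1$ for large $k$. Eqs. (14) and (18) give $\partial_OJ<0$. With Lemma C.5, they also give
$$\begin{aligned}
\partial_0J/\Lambda&\le-\varepsilon c_2/4+CW/k&&\text{at }r=1,\\
\partial_0J/\Lambda&\ge\varepsilon\vartheta c_2/2-CW/k&&\text{at }r=r_0,\\
\partial_PJ/\Lambda&\le-\varepsilon\vartheta c_2+CW/k&&\text{on }[r_0,1].
\end{aligned}$$
Here $C$ is independent of $K$, so Lemma C.3 applies for large $K$. We have $W+\varepsilon k\le C/\kappa$, as required.

#### Case 2: $\beta\le1/2$

In this case the rare event is a late anchor. Let $r\in[r_1,2r_1]$, and set
$$\omega=\frac{\log k}{10},\quad n=\Big\lceil\frac{k\omega^\beta}{1.2r_1}\Big\rceil,\quad q=\frac nk,\quad W=e^{3\omega/2},\quad\varepsilon=\frac Kq,\quad\varepsilon'=0,\quad\Lambda=\sqrt{\alpha n}.$$
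We choose the constant $r_1\ge1$ first, then the constant $K$, and then take $k$ large.

Let $\mathcal G$ be the event that $AY\le10^{-4}$ and that each of $\bar A$, $\Xi_O/\mathbb E\Xi_O$ and $\Xi/\mathbb E\Xi$ is within $1\%$ of 1. Truncating each sum's terms at its number of terms and applying Chebyshev's inequality shows that the last three conditions fail with probability $O((\log k)/k)$. Markov's inequality handles the first condition, since $\alpha$ is small.

We have $\|Z\|_2=O(\Lambda)$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes $O(\Lambda k^{-1/3})$ to every $\Phi$. This is $o(\Lambda/q)$ even after multiplication by $W=k^{0.15}$.

Apply Eq. (13) on $\mathcal G\cap\{1\le A_0\le2\}$, and use $\mu_0\le2A_0\sqrt{Y/A}$ on $\mathcal G$. For large $k$, this gives
$$\Phi_{P,H}\ge c\sqrt{r_1}\,\Lambda,\qquad c\Lambda/\sqrt{r_1}\le\Phi_{0,H}\le C\Lambda/\sqrt{r_1},$$
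with constants independent of $r_1$. Fix $r_1$ so that $\Phi_{P,H}\ge3\Phi_{0,H}$. Then $\Phi_{0,H}\asymp\Lambda$ and $\Phi_{0,O}\le C\Lambda/q$.

On $\mathcal G$, Eq. (12) puts $\mu(O)/Z$ within $4\%$ of $1/q$, and $\mu(H)/Z$ within $4\%$ of $r/(r+A_0)$. Since $q\to\infty$, on $\mathcal G$ we have
$$A_0>1.2rq\ \Longrightarrow\ U\ \Longrightarrow\ A_0>0.8rq.$$

**The endpoints.** At $r=2r_1$, the event $U\cap\mathcal G$ requires $E_0>(4/3)^{1/\beta}\omega\ge16\omega/9$. Hence
$$W\Phi^U_{0,H\cup O}\le C\Lambda W\omega e^{-16\omega/9}+o(\Lambda/q)=o(\Lambda/q),$$
and $\partial_0J<0$.

At $r=r_1$, the event $\mathcal G\cap\{\omega+1\le E_0\le\omega+2\}$ implies $U$ and has probability at least $ce^{-\omega}$. Eq. (13) gives $W\Phi^U_{0,O}\ge ce^{\omega/2}\Lambda/q$, so $\partial_0J>0$.

**The remaining signs.** At a zero of $\partial_0J$, Eq. (14) gives
$$W\Phi^U_{0,H\cup O}=\varepsilon\Phi_{0,H}+\Phi_{0,O}.$$
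On $U\cap\mathcal G$, the two descriptions of $U$ imply $d(P)\le2d_0$ and $d(H)\le2d(O)$. Therefore
$$W\Phi^U_{P,H\cup O}\le2\varepsilon\Phi_{0,H}+C\Lambda/q,\qquad W\Phi^U_{0,O}\ge\tfrac13\varepsilon\Phi_{0,H}-C\Lambda/q.$$
By Eq. (14), both $\partial_PJ$ and $\partial_OJ$ are at most $-\varepsilon\Phi_{0,H}/3+C\Lambda/q$. This is negative for large $K$, so Lemma C.3 applies. Finally, $W+\varepsilon k\le Ck(\log k)^{-\beta}$, which completes the proof of Proposition 3.1. □
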